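# Limits of fidelity estimation with fixed local measurement bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax method of Seshadri *et al.* estimates the fidelity with a pure target from any fixed list of measurement settings. We ask how short this list can be when shots are unlimited and the prepared state may be mixed. Each setting measures each of $n$ sites in an orthonormal basis, chosen in advance with full knowledge of the target. We construct $n$-qubit targets for which any $e^{n/100}$ such settings leave every estimator with a risk of $1/2-2^{-\Omega(n)}$, where $1/2$ means total uncertainty. More precisely, for a random superposition of $N\le e^{n/96}$ product states, the number of settings needed for constant accuracy lies between $\Omega(N/n)$ and $O(nN)$ with high probability. Analogous bounds hold in every fixed local dimension. For generalized Pauli bases in any fixed dimension $q\ge3$, some targets have risk exactly $1/2$ until exponentially many settings are used. This exact failure cannot occur for qubits.

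## I. Introduction

An experiment that checks a quantum state spends two resources: the distinct measurement settings that must be calibrated, and the shots taken in each of them. Repeating a setting is often much cheaper than changing it. One would therefore like to estimate the fidelity $F(\rho,\sigma)=\operatorname{Tr}(\rho\sigma)$ between a pure target $\rho$ and a prepared state $\sigma$ from a few well-chosen local settings, making up for their small number with repetitions.

Seshadri, Ringbauer, Spainhour, Monz and Becker [1], building on Juditsky and Nemirovski [2], showed how to process the data from such an experiment. Given any list of settings, their method returns an estimator whose risk, or additive error, is within a constant factor of the best possible for that list. The choice of list is left to the user. Their numerics indicate that recording the outcome at every site improves on recording only the eigenvalue of a Pauli operator. It is natural to hope that tailoring the local bases to the target would bring the number of settings down to a polynomial.

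Known results do not settle this. Gupta, He and O'Donnell [3] proved that some targets need exponentially many *copies* under non-adaptive single-qubit measurements. That leaves open the possibility of measuring all those copies in a few settings. Indeed, it follows from Refs. [4–6] that every pure $n$-qubit state is singled out among all states by its exact statistics in $2n+1$ suitable Pauli settings.

Here, we show that in the worst case repetitions cannot replace settings. We construct targets that need exponentially many local settings for any constant accuracy below $1/2$, even if the outcome probabilities are known exactly. The bound applies to arbitrary local orthonormal bases fixed before the experiment, and for our targets it is tight up to a factor $O(n^2)$. We then show that generalized Pauli measurements fail more severely in every local dimension other than two: exponentially many settings can be needed to obtain any risk below $1/2$.

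In Sec. II A we define the risk that remains after unlimited shots, and in Sec. II B we explain why bounds on copies do not control it. Sections II C and II D contain the two lower bounds. We compare them with earlier work in Sec. III, and give the longer proofs in the appendices.

## II. Limiting risk

### A. Fidelity estimation with unlimited shots

Consider $n$ sites of dimension $q$. A *local setting* is a choice of one orthonormal basis of $\mathbb C^q$ for each site, and one shot returns the outcomes at all sites. A *protocol* $\mathcal B$ is a list of $L\ge1$ local settings fixed before the experiment. It may depend on the target in any way. The $l$th setting is repeated $R_l$ times on independent copies of $\sigma$, which can be any density matrix. The two-outcome Pauli measurements of Ref. [1] are coarse-grainings of local settings, so our lower bound for qubits covers them too.

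Two operators *agree on* $\mathcal B$ if they have the same diagonal in each of its $L$ product bases. We define the *limiting risk* as

$$
\varepsilon_\infty(\rho,\mathcal B)=\frac12\max\big\{\operatorname{Tr}(\rho\chi_1)-\operatorname{Tr}(\rho\chi_2):\ \chi_1,\chi_2\text{ are states that agree on }\mathcal B\big\}. \tag{1}
$$

It is at most $1/2$, which is the error of ignoring the data and answering $1/2$. Below, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the operator, trace and Hilbert–Schmidt norms.

**Proposition II.1.**

1. *If an estimator has error at most $\varepsilon$ with probability greater than $1/2$ on every state, then $\varepsilon\ge\varepsilon_\infty$, whatever the numbers of shots.*
2. *The risk $\varepsilon_*$ of the minimax method tends to $\varepsilon_\infty$ as $\min_lR_l\to\infty$.*
3. *If $H$ is a linear combination of the projectors measured by $\mathcal B$, then $\varepsilon_\infty\le\|\rho-H\|$.*

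*Proof.* States that agree on $\mathcal B$ produce identically distributed data. The intervals of radius $\varepsilon$ around their fidelities each contain the estimate with probability above $1/2$, so they intersect. This gives the first claim.

By Sec. II D of Ref. [1], $\varepsilon_*$ at confidence level $1-\delta$ is given by Eq. (1) with the constraint relaxed to $\prod_lF_l^{R_l/2}\ge\delta/2$. Here $F_l$ is the classical fidelity between the two outcome distributions in setting $l$. These feasible sets are compact and decrease to the one in Eq. (1), which gives the second claim.

For the third, $\operatorname{Tr}\rho(\chi_1-\chi_2)=\operatorname{Tr}(\rho-H)(\chi_1-\chi_2)\le2\|\rho-H\|$. ∎

### B. Toy problem: GHZ target state

The states $(|0^n\rangle\pm|1^n\rangle)/\sqrt2$ illustrate the main obstacle to a lower bound. Suppose that every qubit is measured in the eigenbasis of

$$
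M(\varphi)=\cos\vartheta\,Z+\sin\vartheta\,(\cos\varphi\,X+\sin\varphi\,Y),
$$

where $\vartheta>0$ is small. For every $\varphi$, the two outcome distributions are within total variation distance $\sin^n\vartheta$. Each such setting is therefore almost blind to the sign.

However, $M(\varphi)^{\otimes n}$ is a trigonometric polynomial of degree $n$ with leading coefficient $\sin^n\vartheta\,|1^n\rangle\langle0^n|$. So $2n+1$ equally spaced values of $\varphi$ determine the coherence exactly. Together with the computational basis they give $\varepsilon_\infty=0$, no matter how small $\vartheta$ is.

Thus, it is not enough to show that each setting sees a weak signal. We must control the whole linear span of the measured projectors, including combinations with arbitrarily large coefficients.

### C. Arbitrary local bases

Like the hard instance of Ref. [3], our target is a superposition of random product states.

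> **Box II.1: Target state**
>
> 1. For $s=1,\dots,N$, let $|\phi_s\rangle$ be a product of $n$ Haar-random unit vectors in $\mathbb C^q$, all drawn independently.
> 2. Set $|\Psi\rangle=\sum_{s=1}^N|\phi_s\rangle$ and $\rho=|\Psi\rangle\langle\Psi|/\langle\Psi|\Psi\rangle$.

**Theorem II.1.** *Let $q\ge2$, $n\ge120(q+1)$ and $1\le N\le e^{n/(32(q+1))}$. With probability at least $1-2^{-n/2}$, the target in Box II.1 has both of the following properties.*

*(a) For every $L$ and every protocol $\mathcal B$ of $L$ local settings,*

$$
\varepsilon_\infty(\rho,\mathcal B)\ \ge\ \frac12-\frac{C_q\,nL}{N},\qquad C_q=6q^2\lceil256(q+1)\ln q\rceil. \tag{2}
$$

*(b) For every $\epsilon\in(0,1)$, some protocol of at most $18nN/\epsilon^2$ local settings has $\varepsilon_\infty\le\epsilon$.*

*Proof.* See Appendix A. ∎

**Corollary II.1.1.** *Fix $q\ge2$ and $\epsilon\in(0,1/2)$. In the worst case over pure targets, the number of local settings needed for limiting risk at most $\epsilon$ is $2^{\Theta(n)}$. For qubits, it is $\Omega(e^{n/96}/n)$.*

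*Proof.* For the lower bound, take the largest allowed $N$ in Eq. (2). For the upper bound, take a fixed set of $M$ bases whose projectors span the single-site operators. Their $M^n$ products give $\varepsilon_\infty=0$. ∎

The proof of (a) has three steps. First, a typical cross term $|\phi_s\rangle\langle\phi_t|$ agrees *exactly* on $\mathcal B$ with an operator of exponentially small trace norm. Second, a protocol has only $O(nL)$ real parameters for fixed $q$. We deduce that, even when it is tailored to the target, deleting $O(nL)$ of the product states removes all atypical cross terms. Third, we flip the signs of half the remaining product states and cancel the resulting change in the statistics with a small amount of noise.

The theorem also applies to targets with short descriptions. Taking $N=n^{a+2}$ for a fixed integer $a$ gives a superposition of polynomially many product states on which any $n^a$ settings have risk $1/2-O(1/n)$.

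For qubits, the distance from $1/2$ cannot be made smaller than exponential. The next statement is a quantitative form of a familiar argument [5–7].

**Proposition II.2.** *Every pure $n$-qubit target has a protocol of $2n+1$ local settings with $\varepsilon_\infty\le1/2-2^{-8n}$.*

*Proof.* See Appendix B. ∎

Combining the two results, the best limiting risk for a worst-case $n$-qubit target is

$$
\frac12-2^{-\Theta(n)}\qquad\text{throughout the range}\qquad 2n+1\le L\le e^{n/100}.
$$

### D. Pauli bases in higher dimensions

Suppose now that each site is measured in a basis from a fixed finite library $\mathcal M$. We ask when the risk can be exactly $1/2$. Call a pure state on some number of sites *blocking* if it has at least one zero amplitude in every setting built from $\mathcal M$.

**Theorem II.2.** *Let $\mathcal M$ be a finite library of orthonormal bases of $\mathbb C^q$, and consider only settings built from $\mathcal M$.*

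*(a) Suppose a blocking state exists. Then there is $c>0$ such that, for all large $n$, some pure $n$-site target has the following property. On every protocol of at most $e^{cn}$ settings, the target agrees with a pure state orthogonal to it. In particular, $\varepsilon_\infty=1/2$.*

*(b) Suppose no blocking state exists on any number of sites, and the projectors of $\mathcal M$ span the single-site operators. Then every pure target has a protocol of $1+(|\mathcal M|-1)n$ settings on which no other state agrees with it. In particular, $\varepsilon_\infty<1/2$.*

*Proof.* See Appendix C. ∎

Part (b) is the standard argument mentioned above, and the new statement is (a). Together they show that, for an informationally complete library, the worst-case number of settings for a nontrivial risk is either $O(n)$ or exponential.

Let $X|j\rangle=|j+1\rangle$ and $Z|j\rangle=e^{2\pi \mathrm ij/q}|j\rangle$ for $j\in\mathbb Z_q$. A *generalized Pauli basis* is the joint eigenbasis of a commuting family of operators $X^aZ^b$ whose joint eigenspaces are one-dimensional. For prime $q$, these are the usual $q+1$ mutually unbiased bases.

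**Corollary II.2.1.** *For every $q\ge3$, Theorem II.2(a) applies to the library of generalized Pauli bases. For qutrits, some targets have risk exactly $1/2$ unless $\Omega(e^{n/128})$ settings are used.*

*Proof.* Let $P|j\rangle=|-j\rangle$. Since $PX^aZ^bP$ is proportional to $(X^aZ^b)^{-1}$, the operator $P$ permutes the vectors of each generalized Pauli basis up to phases. Its diagonal entries in that basis are therefore $0$ or $\pm1$. Because $\operatorname{Tr}P\ge1$, each basis contains a vector fixed by $P$.

For $q\ge3$, the state $(|1\rangle-|q-1\rangle)/\sqrt2$ is an eigenvector of $P$ with eigenvalue $-1$. It is orthogonal to all those fixed vectors, so it is blocking. The qutrit bound is the case $M=4$ of Eq. (C1). ∎

Qubits are the exception. Montanaro and Shepherd [4] proved that any $n$-qubit pure state can be given $2^n$ nonzero amplitudes by applying Hadamard gates to a suitable subset of the qubits. So the qubit Pauli library falls under (b).

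## III. Comparison with other results

### A. Stabilizer targets

Seshadri *et al.* show that two-outcome measurements of $n-1$ generators of a stabilizer target give risk $1/2$ for any number of shots [1, Sec. II E]. That obstruction concerns one list of settings, and a single further setting removes it. When all local outcomes are recorded, the number of Pauli settings needed to verify a typical graph state with a constant spectral gap below $2/3$ is of order $\sqrt n$. Every graph state can be verified with gap $1/2$ using $O(n)$ settings [8]. Our results show that general targets can be exponentially harder.

### B. Direct fidelity estimation and classical shadows

Write $d=2^n$. Direct fidelity estimation [9, 10] and the randomized scheme of Ref. [1] use $O(d/\epsilon^2)$ copies. For two-outcome Pauli measurements, this dependence on $d$ is optimal up to logarithms [9, 11]. Acharya *et al.* [12] recently showed that classical shadows [13] with Pauli bases need only $o(d^{0.9675})/\epsilon^2$ copies. These schemes draw a fresh setting for each shot or batch of shots. Theorem II.1 shows that they cannot, in general, be replaced by subexponentially many fixed local bases, at any cost in repetitions.

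### C. Certification with single-qubit measurements

The closest earlier result is Theorem 2 of Gupta, He and O'Donnell [3]. They construct a superposition of random product states whose statistics, in any one product basis, are exponentially close to those of the corresponding mixture. We borrow both the form of their target and the idea that a basis is sensitive to only a few cross terms.

Their bound allows random settings, adaptivity between copies and limited adaptivity within a copy, but it restricts the total number of copies. Ours requires fixed settings and allows unlimited copies. The example in Sec. II B shows why a bound on total variation distance does not yield ours. The new ingredients are the exact cancellation of the cross terms and a bound that holds uniformly over the spans of all protocols.

## IV. Concluding remarks and future research

The minimax method makes nearly optimal use of the settings it is given. We have shown that, for some targets, no subexponential list of fixed local bases contains enough information to estimate the fidelity. Better post-processing and more shots cannot remove this limitation.

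The restriction to orthonormal bases matters. A product of informationally complete local POVMs is a single measurement with zero limiting risk, although it needs ancillas or a random choice of basis in each shot. Theorem II.1 also does not cover settings chosen in response to earlier data, and it would be interesting to know whether it extends to that case.

Our targets are obtained probabilistically, and the constants are too weak to constrain present experiments. Finding explicit hard targets and determining the optimal exponent remain open.

## References

1. A. Seshadri, M. Ringbauer, J. Spainhour, T. Monz and S. Becker, *Theory of versatile fidelity estimation with confidence*, arXiv:2112.07947.
2. A. B. Juditsky and A. S. Nemirovski, Ann. Statist. **37**, 2278 (2009).
3. M. Gupta, W. He and R. O'Donnell, *Few single-qubit measurements suffice to certify any quantum state*, arXiv:2506.11355.
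4. A. Montanaro and D. J. Shepherd, *Hadamard gates and amplitudes of computational basis states*, note, University of Bristol (2006).
5. L. Pereira, L. Zambrano and A. Delgado, npj Quantum Inf. **8**, 57 (2022).
6. C. H. Baldwin, I. H. Deutsch and A. Kalev, Phys. Rev. A **93**, 052105 (2016).
7. H.-Y. Huang, J. Preskill and M. Soleimanifar, *Certifying almost all quantum states with few single-qubit measurements*, arXiv:2404.07281.
8. *Optimal verification of graph states with minimal measurement settings*, arXiv:2612.17315.
9. S. T. Flammia and Y.-K. Liu, Phys. Rev. Lett. **106**, 230501 (2011).
10. M. P. da Silva, O. Landon-Cardinal and D. Poulin, Phys. Rev. Lett. **107**, 210404 (2011).
11. O. Fawzi, A. Oufkir and R. Salzmann, *Optimal fidelity estimation from binary measurements for discrete and continuous variable systems*, arXiv:2409.04189.
12. J. Acharya, A. Dharmavarapu, Y. Liu and N. Yu, *Sublinear copies suffice for fidelity estimation with Pauli measurements*, arXiv:2609.35547.
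13. H.-Y. Huang, R. Kueng and J. Preskill, Nat. Phys. **16**, 1050 (2020).
14. H. E. Warren, Trans. Amer. Math. Soc. **133**, 167 (1968).
15. P. W. Goldberg and M. R. Jerrum, Mach. Learn. **18**, 131 (1995).
16. V. N. Vapnik and A. Ya. Chervonenkis, Theory Probab. Appl. **16**, 264 (1971).
17. O. Gühne, C.-Y. Lu, W.-B. Gao and J.-W. Pan, Phys. Rev. A **76**, 030305(R) (2007).
18. J. Batson, D. A. Spielman and N. Srivastava, SIAM J. Comput. **41**, 1704 (2012).

## Appendix A: Arbitrary local bases

We prove Theorem II.1. Throughout, let $\tau=e^{-n/(32(q+1))}$. The hypotheses give $N\tau\le1$, $\tau\le1/36$ and $n\ge360$.

### 1. Visibility of a cross term

Let $|\phi\rangle=\bigotimes_i|a_i\rangle$ and $|\phi'\rangle=\bigotimes_i|b_i\rangle$ be products of unit vectors. Define

$$
f_i=|\langle a_i|b_i\rangle|^2,\qquad T=\{i:f_i<1/q\},\qquad O=\bigotimes_{i\in T}|a_i\rangle\langle b_i|.
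$$

Restricting the settings of $\mathcal B$ to the sites in $T$ gives $Lq^{|T|}$ rank-one product projectors. Let $W_T$ be their complex span, and let $\Pi_T$ be the Hilbert–Schmidt orthogonal projection onto $W_T$. If $T$ is empty, we take $O=1$ and $W_T=\mathbb C$. The *visibility* of the pair is

$$
\eta_{\mathcal B}(\phi,\phi')=q^{|T|}\,\|\Pi_TO\|_2^2. \tag{A1}
$$

It is symmetric in $\phi$ and $\phi'$, because $W_T$ is closed under adjoints.

**Lemma A.1.** *The operator $|\phi\rangle\langle\phi'|$ agrees on $\mathcal B$ with an operator of trace norm at most $\sqrt{\eta_{\mathcal B}(\phi,\phi')}$.*

*Proof.* Take $D=(\Pi_TO)\otimes\bigotimes_{i\notin T}|a_i\rangle\langle b_i|$. The operator $O-\Pi_TO$ has zero diagonal in every setting restricted to $T$. Since the settings are product bases, $|\phi\rangle\langle\phi'|-D$ has zero diagonal in every setting. Finally, $\|D\|_1=\|\Pi_TO\|_1\le q^{|T|/2}\|\Pi_TO\|_2$. ∎

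**Lemma A.2.** *Fix a protocol $\mathcal B$ of $L$ settings. If all the $a_i$ and $b_i$ are independent and Haar-random, then $\mathbb E\,\eta_{\mathcal B}(\phi,\phi')\le L\tau^8$.*

*Proof.* Condition on $f_1,\dots,f_n$. This fixes $T$, and the conditional law of $O$ is invariant under conjugation by products of single-site unitaries.

For $S\subseteq T$, let $\mathcal V_S$ be the tensor product of the spaces of traceless operators on the sites of $S$, with the identity on $T\setminus S$. These spaces are mutually orthogonal and together span all operators on $T$. Each is irreducible under the conjugations above, and $\dim\mathcal V_S=(q^2-1)^{|S|}$. The component $O_S$ of $O$ in $\mathcal V_S$ satisfies

$$
\|O_S\|_2^2=\prod_{i\in S}\Big(1-\frac{f_i}q\Big)\prod_{i\in T\setminus S}\frac{f_i}q .
$$

On one site, the operators diagonal in a given basis split into multiples of the identity and a traceless space of dimension $q-1$. Therefore $W_T=\bigoplus_SW_{T,S}$, where $W_{T,S}\subseteq\mathcal V_S$ has dimension at most $L(q-1)^{|S|}$. By Schur's lemma,

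$$
\mathbb E\big[\|\Pi_TO\|_2^2\,\big|\,f\big]
=\sum_{S\subseteq T}\frac{\dim W_{T,S}}{\dim\mathcal V_S}\|O_S\|_2^2
\le L\prod_{i\in T}\Big(\frac{f_i}q+\frac{1-f_i/q}{q+1}\Big)
=L\prod_{i\in T}\frac{1+f_i}{q+1}.
$$

Multiplying by $q^{|T|}$ and writing $x_+=\max(x,0)$, we obtain

$$
\mathbb E[\eta_{\mathcal B}\mid f]\le L\prod_{i=1}^n\Big(1-\frac{(1-qf_i)_+}{q+1}\Big).
$$

The $f_i$ are independent, with $\Pr[f_i>x]=(1-x)^{q-1}$ and mean $1/q$. Hence

$$
\mathbb E(1-qf_i)_+=\mathbb E(qf_i-1)_+=q\int_{1/q}^1(1-x)^{q-1}\,dx=\Big(1-\frac1q\Big)^q\ge\frac14 .
$$

It follows that $\mathbb E\,\eta_{\mathcal B}\le Le^{-n/(4(q+1))}=L\tau^8$. ∎

This estimate uses only the dimensions of the spaces $W_{T,S}$. It is therefore unaffected by nearly dependent settings such as those of Sec. II B.

### 2. Protocols tailored to the target

Call a pair *visible to* $\mathcal B$ if its visibility exceeds $\tau^4$. For a fixed protocol with $L\le N$, Lemma A.2 and Markov's inequality show that a random pair is visible with probability at most

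$$
L\tau^4\le\tau^3. \tag{A2}
$$

To treat all protocols at once, we combine double sampling [16] with Warren's theorem [14], in the following form [15]. *If $m\ge v$, then $m$ real polynomials of degree at most $\Delta\geq 1$ in $v$ variables realize at most $(8e\Delta m/v)^v$ sign patterns in $\{-,0,+\}^m$.*

Set

$$
K=\lceil256(q+1)\ln q\rceil,\qquad v=2q^2nL+1,\qquad k=Kv .
$$

**Lemma A.3.** *With probability at least $1-2^{-n}$ over $\phi_1,\dots,\phi_N$, the following holds for every $L\le N$. No protocol of $L$ settings has $k$ visible pairs $(\phi_s,\phi_t)$ with all $2k$ indices distinct.*

*Proof.* Fix $L\le N$ and let $m=\lfloor k/\tau^3\rfloor$, so that $m\ge k/(2\tau^3)\ge3k$.

*Counting visibility patterns.* Fix any $m$ pairs of product states. We bound the number of subsets that can occur as the set of visible pairs.

Describe a protocol by the real and imaginary parts of its local basis vectors, which gives $2q^2nL$ real variables. Add one more variable $\lambda$. For a given pair, with its set $T$ and operator $O$, define

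$$
\mathcal G(Y)=\sum_EE\operatorname{Tr}(EY),
$$

where $E$ runs over the $Lq^{|T|}$ restricted projectors. This is a positive semidefinite map with range $W_T$. Its matrix has order at most $q^{2n}$, and its entries are polynomials of degree at most $4n$ in the variables.

As $\lambda\downarrow0$, the quantity $\langle O,\mathcal G(\mathcal G+\lambda)^{-1}O\rangle$ increases to $\|\Pi_TO\|_2^2$. Consider the real polynomial

$$
Q(\mathcal B,\lambda)=q^{|T|}\langle O,\mathcal G\operatorname{adj}(\mathcal G+\lambda)\,O\rangle-\tau^4\det(\mathcal G+\lambda),
$$

where $\operatorname{adj}$ denotes the adjugate. Its degree is at most $4nq^{2n}$. If the pair is visible to $\mathcal B$, then $Q>0$ for all sufficiently small $\lambda>0$. Otherwise, $Q\le0$ for all $\lambda>0$.

For each protocol, one sufficiently small $\lambda$ works for all $m$ pairs. Its set of visible pairs is thus determined by a sign pattern of $m$ polynomials in $v$ variables. By Warren's theorem, the number of such sets is at most

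$$
\big(32eKn\,q^{2n}\tau^{-3}\big)^v\le q^{3nv}. \tag{A3}
$$

The last inequality uses $K\le n^2$, $\tau^{-3}\le e^{n/32}$ and $n\ge360$.

*Double sampling.* Now draw $m$ independent random pairs. Let $\mathcal E$ be the event that the first $k$ are all visible to some protocol. Let $\mathcal E'$ be the event that this holds for a protocol to which at most $3k$ of the $m$ pairs are visible.

Condition on first $k$ pairs for which $\mathcal E$ holds, and fix a protocol witnessing it. By Eq. (A2), the expected number of other visible pairs is at most $m\tau^3\le k$. With probability at least $1/2$, there are at most $2k$ of them. Hence $\Pr\mathcal E\le2\Pr\mathcal E'$.

By exchangeability, $\Pr\mathcal E'$ is unchanged if the first $k$ indices are replaced by a uniformly random $k$-subset of $\{1,\dots,m\}$. Such a subset lies within a given set of size at most $3k$ with probability at most $(3k/m)^k\le(6\tau^3)^k$. Conditioning on the $m$ pairs and applying Eq. (A3) gives

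$$
\Pr\mathcal E\le2q^{3nv}(6\tau^3)^k .
$$

*Union bound.* There are at most $N^{2k}\le\tau^{-2k}$ lists of $k$ disjoint pairs of indices, and each list gives $k$ independent random pairs. The probability that the lemma fails for this $L$ is therefore at most

$$
2q^{3nv}(6\tau)^k\le2q^{3nv}\tau^{Kv/2}\le2q^{-nv}.
$$

Here we used $6\tau\le\tau^{1/2}$ and $\tau^{K/2}\le q^{-4n}$. Since $v\ge L+2$, the sum over $L$ is at most $2^{-n}$. ∎

We also need the product states to be nearly orthonormal. Their Gram matrix $G_{st}=\langle\phi_s|\phi_t\rangle$ satisfies $\mathbb E\|G-\mathbb I\|_2^2\le N^2q^{-n}$. By Markov's inequality,

$$
\|G-\mathbb I\|\le\tau \tag{A4}
$$

except with probability at most $\tau^{-4}q^{-n}\le e^{n/24}2^{-n}$. Thus Eq. (A4) and the conclusion of Lemma A.3 hold together with probability at least $1-2^{-n/2}$. We assume both for the rest of this appendix.

### 3. Two states with identical statistics

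*Proof of Theorem II.1(a).* Fix a protocol $\mathcal B$ of $L$ settings. Note that $2k\le C_qnL$. Equation (2) is trivial unless $N>4k$, so we assume this. In particular, $L\le N$.

Choose a maximal collection of disjoint visible pairs. By Lemma A.3, it has fewer than $k$ members. Delete their indices, and one more index if needed to leave an even number $N'$. Then $N'\ge N-2k>N/2$, and no pair of distinct remaining indices is visible. Split the remaining indices into equal halves $I_1$ and $I_2$, and set

$$
|u_\pm\rangle=\sum_{s\in I_1}|\phi_s\rangle\pm\sum_{t\in I_2}|\phi_t\rangle .
$$

Then

$$
|u_+\rangle\langle u_+|-|u_-\rangle\langle u_-|=2\sum_{s\in I_1,\,t\in I_2}\big(|\phi_s\rangle\langle\phi_t|+|\phi_t\rangle\langle\phi_s|\big). \tag{A5}
$$

By Lemma A.1, each $|\phi_s\rangle\langle\phi_t|$ in this sum agrees on $\mathcal B$ with an operator $D_{st}$ of trace norm at most $\tau^2$. So the operator in Eq. (A5) agrees on $\mathcal B$ with the Hermitian operator

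$$
D=2\sum_{s\in I_1,\,t\in I_2}(D_{st}+D_{st}^\dagger),\qquad \|D\|_1\le4(N/2)^2\tau^2\le1 .
$$

Write $D=D_+-D_-$ in terms of its positive and negative parts. The positive semidefinite operators

$$
Y_1=|u_+\rangle\langle u_+|+D_-,\qquad Y_2=|u_-\rangle\langle u_-|+D_+
$$

agree on $\mathcal B$. In particular, they have the same trace $z$.

For vectors $x,y\in\{0,\pm1\}^N$, Eq. (A4) gives $|x^{\mathsf T}Gy-x^{\mathsf T}y|\le N\tau\le1$. Consequently,

$$
\langle\Psi|\Psi\rangle\le N+1,\qquad|\langle\Psi|u_+\rangle|\ge N'-1,\qquad|\langle\Psi|u_-\rangle|\le1,\qquad N'-1\le z\le N'+2 .
$$

Therefore $\chi_1=Y_1/z$ and $\chi_2=Y_2/z$ are states that agree on $\mathcal B$, and

$$
\begin{aligned}
\operatorname{Tr}\rho(\chi_1-\chi_2)
&=\frac{|\langle\Psi|u_+\rangle|^2-|\langle\Psi|u_-\rangle|^2}{z\,\langle\Psi|\Psi\rangle}-\frac{\operatorname{Tr}(\rho D)}z\\
&\ge\frac{N'(N'-2)}{(N'+2)(N+1)}-\frac1{N'-1}\\
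&\ge\frac{N'-4}{N+1}-\frac3N\ \ge\ 1-\frac{2k+8}N .
\end{aligned}
$$

Since $k\ge4$, we conclude that $\varepsilon_\infty\ge1/2-2k/N\ge1/2-C_qnL/N$. ∎

### 4. A nearly matching protocol

*Proof of Theorem II.1(b).* One setting measures $|\phi_s\rangle\langle\phi_s|$. We claim that $n+1$ settings determine any cross term, by an interpolation similar to the one used for GHZ states [17].

Write the $j$th tensor factor of $|\phi_s\rangle\langle\phi_t|$ as $A_j+\mathrm iB_j$, with $A_j$ and $B_j$ Hermitian. The polynomial $\Gamma(x)=\bigotimes_j(A_j+xB_j)$ has degree at most $n$. For real $x$, it is a product of Hermitian operators, so it is diagonal in a local setting. Both $\Gamma(\mathrm i)=|\phi_s\rangle\langle\phi_t|$ and $\Gamma(-\mathrm i)=|\phi_t\rangle\langle\phi_s|$ are linear combinations of $\Gamma(0),\dots,\Gamma(n)$, which proves the claim.

Let $J$ be the $N\times N$ all-ones matrix, and let $\gamma=\epsilon/4$. The sparsification theorem of Ref. [18], applied to the complete graph, gives a weighted graph with at most $\lceil N/\gamma^2\rceil$ edges whose Laplacian $\Lambda$ satisfies

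$$
(1-\gamma)^2(N\mathbb I-J)\preceq\Lambda\preceq(1+\gamma)^2(N\mathbb I-J).
$$

In particular, $\|J-(N\mathbb I-\Lambda)\|\le3\gamma N$. Let $V$ be the matrix with columns $\phi_s$, so that $\rho=VJV^\dagger/\langle\Psi|\Psi\rangle$. Define $H=V(N\mathbb I-\Lambda)V^\dagger/\langle\Psi|\Psi\rangle$. By Eq. (A4),

$$
\|\rho-H\|\le3\gamma\,\frac{1+\tau}{1-\tau}\le\epsilon .
$$

The operator $H$ involves only the diagonal terms and the cross terms on the edges of the graph. It therefore lies in the span of at most $N+(n+1)\lceil16N/\epsilon^2\rceil\le18nN/\epsilon^2$ settings. Proposition II.1 completes the proof. ∎

## Appendix B: A nontrivial risk from $2n+1$ settings

*Proof of Proposition II.2.* Let $\rho=|\psi\rangle\langle\psi|$. We first find a product basis in which no amplitude is too small.

Contract the first qubit of $\psi$ with a Haar-random unit vector. The result has squared norm $pu+(1-p)(1-u)$, where $p$ is an eigenvalue of that qubit's reduced state and $u$ is uniform on $[0,1]$. By convexity, the expected reciprocal of the norm is at most $\mathbb E\,u^{-1/2}=2$. Normalizing and repeating on the other qubits shows that, in a Haar-random local setting, $\mathbb E|\psi_x|^{-1}\le2^n$ for each outcome $x$. Some local setting therefore has $\sum_x|\psi_x|^{-1}\le4^n$, and so $|\psi_x|\ge\mu:=4^{-n}$ for all $x$.

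Regard this setting as the $Z$ basis on every qubit. Add the $2n$ settings in which one qubit is measured in $X$ or $Y$ instead. Their span contains $|x\rangle\langle y|$ whenever $x$ and $y$ differ in at most one position. It therefore contains the operator $H$ defined by

$$
\langle\xi|H|\xi\rangle=\sum_{\{x,y\}}|\psi_y\xi_x-\psi_x\xi_y|^2,
$$

where the sum is over the edges of the hypercube.

Extending the sum to all unordered pairs and using Lagrange's identity gives $H\preceq\mathbb I-\rho$. For a lower bound, put $h_x=\xi_x/\psi_x$ and let $h_0$ be the average of the $h_x$. The Laplacian of the hypercube has spectral gap $2$, so

$$
\langle\xi|H|\xi\rangle\ge\mu^4\sum_{\{x,y\}}|h_x-h_y|^2\ge2\mu^4\sum_x|h_x-h_0|^2\ge2\mu^4\|\xi-h_0\psi\|^2\ge2\mu^4\langle\xi|(\mathbb I-\rho)|\xi\rangle .
$$

Suppose that two states with fidelities $F_1$ and $F_2$ agree on this protocol. They give $H$ the same expectation value, so $2\mu^4(1-F_2)\le1-F_1$. Hence $F_1-F_2\le(1-2\mu^4)(1-F_2)\le1-2\mu^4$, and $\varepsilon_\infty\le1/2-2^{-8n}$. ∎

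## Appendix C: Finite libraries of bases

*Proof of Theorem II.2(a).* Suppose first that the blocking state $\omega$ occupies one site. List the bases of the library as $1,\dots,M$, repeating some if necessary so that $M\ge3$. In basis $j$, choose a vector $e_j$ orthogonal to $\omega$. For large $n$, let $N$ be the largest even integer not exceeding $e^{n/(32M)}$. We prove the claim for all protocols with

$$
L\le\frac{N}{32M\ln M}. \tag{C1}
$$

*The target.* Choose sets $A_1,\dots,A_N\subseteq\{1,\dots,n\}$ with $|A_s\setminus A_t|\ge n/8$ for all $s\ne t$. These exist because, by Hoeffding's inequality, independent uniform subsets fail with probability at most $N^2e^{-n/32}<1$.

For each $t$ and each $i\notin A_t$, draw an independent uniform label $j(t,i)\in\{1,\dots,M\}$. Let $\phi_t$ be the product state with $\omega$ on the sites of $A_t$ and $e_{j(t,i)}$ on each other site $i$. The states $\phi_s$ and $\phi_t$ have orthogonal factors at every site of $A_s\setminus A_t$, so the $\phi_t$ are orthonormal. The target is $\psi=N^{-1/2}\sum_t\phi_t$.

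*Few terms interfere in any setting.* Fix a setting $b\in\{1,\dots,M\}^n$. Call $t$ *exposed* by $b$ if, for some $s\ne t$, we have $j(t,i)\ne b_i$ at every $i\in A_s\setminus A_t$.

Suppose that $t$ is not exposed. For each $s\ne t$, there is then a site $i$ at which $\phi_t$ has the factor $e_{b_i}$ and $\phi_s$ has the factor $\omega$. At that site, $\phi_t$ always gives an outcome that $\phi_s$ never gives. So in the basis $b$, the support of $\phi_t$ is disjoint from the support of every other $\phi_s$.

Whether $t$ is exposed depends only on the labels $j(t,\cdot)$. These events are therefore independent, and each has probability at most $Ne^{-n/(8M)}$. The probability that some setting exposes at least $k$ indices is at most

$$
M^n\big(N^2e^{-n/(8M)}\big)^k\le M^ne^{-kn/(16M)} .
$$

This is less than $1$ when $k>16M\ln M$. We can thus fix labels for which every setting exposes at most $16M\ln M$ indices.

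*The orthogonal state.* A protocol satisfying Eq. (C1) exposes at most $N/2$ indices in total. Choose $N/2$ indices that none of its settings exposes, and reverse the signs of those terms in $\psi$. The resulting state is orthogonal to $\psi$. In each setting of the protocol, every amplitude is either unchanged or negated, because the reversed terms have supports disjoint from all the others. The two states therefore agree on the protocol.

If the blocking state occupies $r$ sites, apply this construction to $\lfloor n/r\rfloor$ blocks of $r$ sites, using the library of product bases on a block. Put the leftover sites in a fixed pure product state. The resulting bound is still exponential in $n$. ∎

*Proof of Theorem II.2(b).* Since the target $\psi$ is not blocking, there is a setting in which every amplitude $\psi_x$ is nonzero. Take this setting and all settings that differ from it at exactly one site. By the spanning assumption, their statistics determine $\langle x|\chi|y\rangle$ whenever $x$ and $y$ differ in at most one position.

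Let $\chi$ be a state that agrees with the target. For $x$ and $y$ differing in exactly one position, put $|w\rangle=\overline{\psi_y}|x\rangle-\overline{\psi_x}|y\rangle$. Then $\langle w|\chi|w\rangle=|\langle w|\psi\rangle|^2=0$, and positivity gives $\chi|w\rangle=0$. Every vector $\xi$ in the range of $\chi$ therefore satisfies $\xi_x/\psi_x=\xi_y/\psi_y$. Any two strings are connected by single-site changes, so $\xi$ is proportional to $\psi$ and $\chi=|\psi\rangle\langle\psi|$.

Finally, the maximum in Eq. (1) is attained. The value $1/2$ would require the target to agree with a state of fidelity zero, so $\varepsilon_\infty<1/2$. ∎
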